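# Sharp Analysis of Localized Ensemble Kalman Updates: Effective Dimension and Optimality of Gaspari–Cohn Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, ensemble Kalman methods are commonly run with Schur-product localization, which multiplies the sample covariance entrywise by a correlation matrix. This paper studies how many particles a localized update needs and which localization matrix is best. We introduce a localized effective dimension that equals the effective rank without localization and the max-log effective dimension under diagonal localization. An ensemble of this size controls the sampling error for every Gaussian prior and every localization matrix. When the localization is no narrower than the prior correlations, this size is also necessary, and we determine the error up to constants for every ensemble size. For stationary isotropic priors with decreasing correlations, we prove that Gaspari–Cohn localization with a suitable radius is within a constant factor of the best of all correlation matrices. The upper bounds rest on a new dimension-free inequality for Gaussian matrices with dependent entries.

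## 1 Introduction

Localization allows ensemble Kalman methods to work with about a hundred particles on spatial problems whose effective rank is far larger. Al Ghattas and Sanz-Alonso [1] developed a non-asymptotic theory of a single ensemble update around two notions of dimension. The effective rank $r_2$ governs updates without localization, and the max-log dimension $r_\infty$ governs updates localized by thresholding. They turned to thresholding because the scheme used in practice, a Schur product with the Gaspari–Cohn function, lacked both an optimality theory and a rigorous rule for choosing its radius [1, Section 3.1.2].

This paper supplies such a theory. Upper bounds alone cannot rank localization matrices. Bounds that are uniform over priors also miss the point, since they count the grid points within the localization radius, and a smooth field has far fewer degrees of freedom than that. We therefore seek matching upper and lower bounds that depend jointly on the prior and on the localization matrix.

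### 1.1 Problem Description

We wish to recover $u\in\mathbb R^d$ from data $y=\mathcal G(u)+\eta$, where $\eta\sim\mathcal N(0,\Gamma)$ and $\Gamma\succ0$. We are given a prior ensemble $u_1,\dots,u_N$ of $N\ge2$ independent draws from $\mathcal N(m,C)$, with $C\neq0$. Its sample mean is $\widehat m$ and its unbiased sample covariance is $\widehat C$. Localization replaces $\widehat C$ by the entrywise product $M\circ\widehat C$. The deterministic matrix $M$ is usually a *correlation matrix*, that is, positive semidefinite with unit diagonal.

If $\mathcal G(u)=Au$, the posterior covariance is $\Sigma=\mathscr C(C)$, where
$$\mathscr C(P)=P-PA^\top(APA^\top+\Gamma)^{-1}AP .$$
As in [1, Section 4], the localized square root update inserts the localized covariance into the Kalman formulas, so that $\widehat\Sigma=\mathscr C(M\circ\widehat C)$. We measure its accuracy by
$$\mathrm{Err}_N(M)=\mathbb E\Big[1\wedge\frac{\|\widehat\Sigma-\Sigma\|}{\|C\|}\Big].$$
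The Kalman gain equals $\mathscr C(P)A^\top\Gamma^{-1}$, so upper bounds on $\|\widehat\Sigma-\Sigma\|$ also control the gain. For nonlinear $\mathcal G$, we compare a localized ensemble Kalman inversion update with its mean-field version.

### 1.2 Summary of Contributions and Outline

- Section 2 treats posterior approximation. Theorem 2.2 gives a dimension-free bound on the sampling error for all $M$ and $C$, and a matching lower bound under a compatibility condition. Theorem 2.4 deduces the necessary and sufficient ensemble size. Theorem 2.5 proves that Gaspari–Cohn localization is optimal up to constants for stationary isotropic priors with decreasing correlations. Corollary 2.6 gives the optimal radius and rate.
- Section 3 treats sequential optimization. Theorem 3.1 extends the upper bound to indefinite localization matrices and to Lipschitz images of Gaussian vectors. Corollary 3.3 applies it to ensemble Kalman inversion.
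- Section 4 discusses limitations and open questions. The proofs are in three appendices.

### 1.3 Related Work

Schur-product localization was brought to ensemble filters in [15], using the correlation functions of [13]. Furrer and Bengtsson [12] studied the choice of taper in a mean-square sense, and [14] compares localization schemes numerically. Multi-step guarantees for localized filters, with ensembles logarithmic in the size of the system, appear in [24, 10]. They assume a stable localized covariance structure or weakly coupled blocks.

Without localization, Koltchinskii and Lounici [17] determined the operator-norm error of $\widehat C$ for every $C$. Theorem 2.2 contains their result. For general $M$, Levina and Vershynin [19] gave the first bounds, which Chen, Gittens and Tropp [9] improved to
$$\mathbb E\|M\circ(\widehat C-C)\|\lesssim \|M\|_{1\to2}\sqrt{\frac{\|C\|_{\max}\|C\|\log d}{N}}+\frac{\|C\|_{\max}\|M\|\log d\,\log(Nd)}{N}.\tag{1.1}$$
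Here $\|M\|_{1\to2}$ is the largest column norm and $\|C\|_{\max}$ is the largest entry. Particular tapering and thresholding estimators are studied over classes of covariances in [8, 2, 3, 23], in several cases with minimax rates. Our lower bounds concern a fixed prior, and Theorem 2.5 compares all correlation matrices on that prior. The bias saturation behind Corollary 2.6 is familiar from nonnegative spectral windows in time series analysis [20, 22].

The proofs borrow several ideas. Representing Gaussian variables by creation and annihilation operators is classical, and [5] develops matrix concentration from this representation; see also [4]. Decompositions into blocks of doubly exponential size were used for independent entries by Latała, van Handel and Youssef [18]. Here the entries are dependent, and the blocks are subspaces constructed from the covariance structure. Iterating a linear inequality to bound a matrix chaos is done systematically in [6]. Our decoupling step adapts [19], and Lemma C.1 is a second-moment argument from detection theory [16].

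### 1.4 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|$ for the Euclidean norm. Singular values $s_1(P)\ge s_2(P)\ge\cdots$ are extended by zeros. For $0\le\theta\le2$, set
$$\ell_k=\log(k+1),\qquad [P]_\theta=\max_{k\ge1}\ell_k^\theta\,s_k(P).$$
Let $\Delta$ be the diagonal part of $C$. The dimensions in [1] are $r_2(C)=\operatorname{tr}C/\|C\|$ and $r_\infty(C)=[\Delta]_1/\|\Delta\|$. For an orthogonal projection $P$ we write $P^\perp=I-P$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal unless subscripts indicate otherwise.

## 2 Localized Ensemble Kalman Updates: Posterior Approximation

### 2.1 Dimension-Free Covariance Estimation with Schur-Product Localization

To a symmetric matrix $M$ and a covariance $C$ we associate a *localized trace* and a *variance matrix*,
$$\tau=\|\Delta^{1/2}M\Delta^{1/2}\|,\qquad V=C\circ(M\Delta M).$$
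For a correlation matrix $M$, define
$$\mathcal E_N=\frac{\|V\|^{1/2}+[M\circ C]_{1/2}}{\sqrt N}+\frac{\tau+[M\circ C]_1}{N},\qquad r_M(C)=\frac{\tau\vee[M\circ C]_1}{\|M\circ C\|}.$$
We call $r_M(C)$ the *localized effective dimension*. It equals $r_2(C)$ when $M$ is the all-ones matrix, and $1\vee r_\infty(C)$ when $M=I$.

The next definition expresses that the localization is no narrower than the prior correlations. It is used only for lower bounds.

**Definition 2.1.** A correlation matrix $M$ *resolves* $C$ with constant $\rho\ge1$ if the coordinates can be partitioned into cells $I_\alpha$ such that:

1. $M_{ij}\ge1/2$ whenever $i$ and $j$ lie in the same cell;
2. $C\preceq\rho\bigoplus_\alpha v_\alpha I$, where $v_\alpha=\|C_{\alpha\alpha}\|$ is the norm of the diagonal block of $C$ on $I_\alpha$.

The second condition holds if $\sum_\beta\|C_{\alpha\beta}\|/\sqrt{v_\alpha v_\beta}\le\rho$ for all $\alpha$. It does not restrict the number or size of the cells, or the covariance within a cell. The all-ones matrix resolves every $C$ with $\rho=1$.

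**Theorem 2.2 (Covariance Estimation with Localization — Two-Sided Bound).** *Let $M$ be a correlation matrix.*

*(a) For every $C$,*
$$\sqrt{\frac{\|V\|}N}+\frac\tau N\;\lesssim\;\mathbb E\|M\circ(\widehat C-C)\|\;\lesssim\;\mathcal E_N\;\lesssim\;\|M\circ C\|\Big(\sqrt{\frac{r_M(C)}N}+\frac{r_M(C)}N\Big).$$
*Moreover, for every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\|M\circ(\widehat C-C)\|\lesssim\mathcal E_N+\|M\circ C\|\big(\sqrt{t/N}+t/N\big).$$

*(b) If $M$ resolves $C$ with constant $\rho$, then*
$$\mathbb E\|M\circ(\widehat C-C)\|\gtrsim\rho^{-3/2}\,\mathcal E_N .$$

**Remark 2.3 (Role of the Compatibility Condition).** Some hypothesis is needed in (b). If $M=I$ and all coordinates equal the same standard Gaussian, the error has order $N^{-1/2}$, whereas $[M\circ C]_1=\log(d+1)$. Even without a hypothesis, the gap in (a) is only an additive logarithmic term, because $[M\circ C]_\theta\lesssim\|M\circ C\|\log^\theta(1+r_2(M\circ C))$.

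### 2.2 Main Results: Necessary and Sufficient Ensemble Size

Let $\gamma=\|C\|\,\|A^\top\Gamma^{-1}A\|$ be the signal-to-noise ratio. Constants with subscript $\gamma$ depend only on an upper bound for $\gamma$.

**Theorem 2.4 (Posterior Approximation with Finite Ensemble).** *For every linear inverse problem and every correlation matrix $M$,*
$$\mathrm{Err}_N(M)\lesssim_\gamma\frac{\|M\circ C-C\|}{\|C\|}+\sqrt{\frac{r_M(C)}N}.$$
*If $M$ resolves $C$ with constant $\rho$, then*
$$\mathrm{Err}_N(M)\;\asymp_{\gamma,\rho}\;1\wedge\frac{\|M\circ C-C\|+\mathcal E_N}{\|C\|}\;\gtrsim_\rho\;1\wedge\frac{r_M(C)}N .$$

Thus, when $\gamma$ and $\rho$ stay bounded, the error tends to zero if and only if the relative bias and $r_M(C)/N$ both tend to zero.

### 2.3 Main Results: Optimality of Gaspari–Cohn Localization

We now index the coordinates by the periodic grid $(\mathbb Z/L\mathbb Z)^D$, with $L\ge2$ and $D\le3$. Let $\phi:[0,\infty)\to[0,\infty)$ be nonincreasing, with $x\mapsto\phi(|x|)$ summable and positive definite on $\mathbb Z^D$. Consider the prior
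$$C_{xy}=\sum_{z\in\mathbb Z^D}\phi(|x-y+Lz|).\tag{2.1}$$
Examples include Matérn, squared exponential and summable power-law covariances, at any resolution.

Let $\kappa$ be the Gaspari–Cohn function [13], scaled to vanish on $[1,\infty)$. Besides its support, we use only that $\kappa(|\cdot|)$ is positive definite on $\mathbb R^3$, that $0\le\kappa\le1$, and that $1-\kappa(t)\lesssim t^2$. For a radius $1\le b\le L/2$, put
$$(M_b)_{xy}=\sum_{z\in\mathbb Z^D}\kappa(|x-y+Lz|/b).$$
Let $M_\infty$ be the all-ones matrix and let $\mathcal B=[1,L/2]\cup\{\infty\}$. For $0<b\le\infty$, define
$$\beta(b)=\frac{\sum_{x\in\mathbb Z^D}\phi(|x|)\,(1\wedge|x|^2/b^2)}{\sum_{x\in\mathbb Z^D}\phi(|x|)},\qquad r(b)=r_2(C)\Big(1\wedge\frac bL\Big)^D+\log(1+r_2(C)).$$

**Theorem 2.5 (Optimality of Gaspari–Cohn Localization).** *For every prior (2.1) and every $N\ge2$,*
$$\inf_M\mathrm{Err}_N(M)\;\asymp_\gamma\;\inf_{b\in\mathcal B}\mathrm{Err}_N(M_b)\;\asymp_\gamma\;1\wedge\inf_{b\in\mathcal B}\Big\{\beta(b)+\sqrt{\frac{r(b)}N}\Big\}.$$
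*The first infimum is over all $d\times d$ correlation matrices. The constants do not depend on $\phi$, $L$ or $N$.*

The competing matrices need not be stationary, sparse or nonnegative, and they need not resolve $C$. They may be designed with full knowledge of $C$, $A$, $\Gamma$ and $N$.

**Corollary 2.6 (Optimal Radius and Rate).** *Let $\phi(t)=\Phi(t/\lambda)$ with correlation length $1\le\lambda\le L$. Assume that $\Phi(1)>0$ and $\int_0^\infty t^{D+1}\Phi(t)\,dt<\infty$. Then*
$$\inf_M\mathrm{Err}_N(M)\asymp_{\gamma,\Phi}1\wedge\left(\min\Big\{N^{-\frac2{4+D}},\sqrt{\frac{(L/\lambda)^D}N}\Big\}+\sqrt{\frac{\log(1+L/\lambda)}N}\right).$$
*This order is attained by the radius $b=\lambda N^{1/(4+D)}$ if that radius is at most $L/2$, and without localization otherwise.*

**Remark 2.7 (Comparison to the Literature).** In this setting, a radius $b\ge\lambda$ needs an ensemble of order at most $(b/\lambda)^D+\log(1+L/\lambda)$ to control the sampling error. This number is unchanged when the grid is refined. The bound (1.1) asks for $(b/\lambda)^D\log d\,\log(Nd)$ particles. Any relative bound that holds uniformly over priors must ask for at least order $b^D$, as Theorem 2.2(a) shows with $C=I$.

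On a large domain, Corollary 2.6 says that a small error $\varepsilon$ costs
$$N\asymp\varepsilon^{-2}\big(\varepsilon^{-D/2}+\log(L/\lambda)\big)$$
particles, and that no correlation matrix can lower this order.

## 3 Localized Ensemble Kalman Updates: Sequential Optimization

### 3.1 Dimension-Free Covariance Estimation with Indefinite Localization

Ensemble Kalman inversion localizes cross-covariances of non-Gaussian vectors, which calls for a more general bound. Let $\mathcal T$ be the linear map
$$\mathcal T(Z)=\big(M\circ(C^{1/2}Z)\big)C^{1/2}$$
on $d\times d$ matrices with the Frobenius inner product. Define
$$\mathcal F_N(M,C;t)=\frac{\|V\|^{1/2}+[\mathcal T]_{1/2}+\sqrt t\,\|\mathcal T\|}{\sqrt N}+\frac{\tau+[V]_1^{1/2}+[\mathcal T]_1+\sqrt{t\|V\|}+t\|\mathcal T\|}N .$$

**Theorem 3.1 (Covariance Estimation with Localization — General Case).** *Let $M$ be any symmetric matrix. Let $F$ be a Lipschitz map whose Jacobian satisfies $DF\,DF^\top\preceq C$ almost everywhere. Let $\widehat C_F$ be the sample covariance of $F(g_1),\dots,F(g_N)$, for independent standard Gaussian vectors $g_n$, and let $C_F=\mathbb E\widehat C_F$. Then*
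$$\mathbb E\|M\circ(\widehat C_F-C_F)\|\lesssim\mathcal F_N(M,C;0).$$
*For every $t\ge1$, with probability at least $1-e^{-t}$, it holds that $\|M\circ(\widehat C_F-C_F)\|\lesssim\mathcal F_N(M,C;t)$.*

**Remark 3.2 (The Cost of Positive Semidefiniteness).** In the setting of Corollary 2.6, let $M$ be the indicator of periodic distance at most $b$. Then $\tau\lesssim\|C\|r(b)$, and
$$\|V\|\le\tau\|C\|,\quad \operatorname{tr}V=\tau\operatorname{tr}C,\quad\|\mathcal T\|\le\|C\|,\quad\|\mathcal T\|_F\le\operatorname{tr}C .$$
By Theorem 3.1 and (A.2) below, the relative sampling error is again $O(\sqrt{r(b)/N}+r(b)/N)$. If $\Phi$ decays exponentially, a radius of order $\lambda\log N$ makes the relative bias at most $1/N$. Replacing $M\circ\widehat C$ by its positive part at most doubles its distance to $C$. The resulting update has error of order at most
$$\sqrt{\frac{\log^DN+\log(1+L/\lambda)}{N}}.$$
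The rate $N^{-2/(4+D)}$ is therefore caused by the restriction to correlation matrices.

### 3.2 Main Result: Approximation of Mean-Field Particle Updates

Let $C^{up}$ be the cross-covariance of $u$ and $\mathcal G(u)$, and let $C^{pp}$ be the covariance of $\mathcal G(u)$. Hats denote sample versions. Given any $M^{up}$ and any $M^{pp}\succeq0$, the localized update is
$$\upsilon_n=u_n+(M^{up}\circ\widehat C^{up})(M^{pp}\circ\widehat C^{pp}+\Gamma)^{-1}\big(y-\mathcal G(u_n)-\eta_n\big),\qquad\eta_n\sim\mathcal N(0,\Gamma).$$
The mean-field update $\upsilon_n^*$ uses the gain $C^{up}(C^{pp}+\Gamma)^{-1}$ instead.

**Corollary 3.3 (Approximation of Mean-Field Updates with Localization).** *Let $\mathcal G$ be continuously differentiable, with $D\mathcal G\,C\,D\mathcal G^\top\preceq\Lambda$. Set*
$$\overline M=\begin{pmatrix}0&M^{up}\\(M^{up})^\top&M^{pp}\end{pmatrix},\qquad\mathsf b=\|M^{up}\circ C^{up}-C^{up}\|+\|M^{pp}\circ C^{pp}-C^{pp}\|.$$
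*For every $t\ge1$, with probability at least $1-e^{-t}$, simultaneously for all $n$,*
$$|\upsilon_n-\upsilon_n^*|\lesssim\big(\|\Gamma^{-1}\|+\|\Gamma^{-1}\|^2\|C^{up}\|\big)\big(\mathsf b+\mathcal F_N(\overline M,C\oplus\Lambda;t)\big)\,|y-\mathcal G(u_n)-\eta_n| .$$

## 4 Conclusions, Discussion, and Future Directions

The two effective dimensions of [1] are special cases of $r_M(C)$, which determines the ensemble size of a localized update whenever $M$ resolves $C$. For stationary isotropic priors with decreasing correlations, tuning the Gaspari–Cohn radius is as good, up to a constant, as optimizing the entire correlation matrix. The same holds for any taper with the properties listed in Subsection 2.3.

These results concern one update, operator-norm loss, and localization matrices that do not depend on the ensemble. The constants in Theorems 2.4 and 2.5 deteriorate as $\gamma\to\infty$, so the best localization in small noise limits may differ. We also leave open a two-sided formula for pairs outside Definition 2.1, and the construction of optimal localization matrices for nonstationary priors.

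## Appendix

We use three standard facts.

- **(F1)** If $M\succeq0$, the map $P\mapsto M\circ P$ preserves the semidefinite order. In particular, $\|M\circ P\|\le\max_iM_{ii}\,\|P\|$ for symmetric $P$.
- **(F2)** If $Y$ is a polynomial of degree at most two in Gaussian variables, with coefficients in a normed space, then $\mathbb E\|Y\|^2\lesssim(\mathbb E\|Y\|)^2$ [11, Section 3.2].
- **(F3)** Let $g,g'$ be independent standard Gaussian vectors, and let $f$ be a locally Lipschitz integrable map into a finite-dimensional normed space. Then $\mathbb E\|f(g)-\mathbb Ef(g)\|\le\frac\pi2\mathbb E\|Df(g)g'\|$ [21, Theorem 2.2].

## A A Dimension-Free Bound for Gaussian Matrices

### A.1 Preliminaries

The definition of $[\cdot]_\theta$ gives
$$[P\oplus Q]_\theta\lesssim[P]_\theta+[Q]_\theta,\qquad[P\otimes I_q]_\theta\lesssim[P]_\theta+\ell_q^\theta\|P\|.\tag{A.1}$$
It also gives, for $r\ge1$,
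$$s_k(P)\le a\,(1\wedge r/k)\ \text{ for all }k\quad\Longrightarrow\quad[P]_\theta\lesssim a\log^\theta(1+r).\tag{A.2}$$

For a finite family $B=(B_a)$ of real matrices of equal size, write $B^\top=(B_a^\top)$ and
$$\mathsf c(B)=\sum_aB_a^\top B_a,\qquad\mathsf r(B)=\sum_aB_aB_a^\top,\qquad\mathsf X(B)=\big[B_b^\top B_a\big]_{a,b}.$$
The last is the symmetric block matrix whose $(a,b)$ block is $B_b^\top B_a$. The order of the indices matters.

**Lemma A.1.** *For block vectors $x=(x_a)$ and $y=(y_a)$,*
$$|\langle y,\mathsf X(B)x\rangle|^2\le\sum_a\langle y_a,\mathsf c(B)y_a\rangle\,\sum_b\langle x_b,\mathsf c(B)x_b\rangle.\tag{A.3}$$
*In particular, $\|\mathsf X(B)\|\le\|\mathsf c(B)\|$. Moreover, for $0\le\theta\le2$,*
$$[\mathsf X(B)]_\theta\lesssim[\mathsf c(B)]_\theta+h^{1/2},\qquad h:=\Big\|\sum_aB_a^\top\mathsf r(B)B_a\Big\|\le\|\mathsf r(B)\|\,\|\mathsf c(B)\|.$$

*Proof.* We have $\langle y,\mathsf Xx\rangle=\sum_{a,b}\langle B_by_a,B_ax_b\rangle$, so (A.3) follows from Cauchy–Schwarz.

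Let $P$ project onto $k-1$ leading eigenvectors of $\mathsf c(B)$, and let it act on each block. By (A.3), $\|P^\perp\mathsf XP^\perp\|\le s_k(\mathsf c(B))$. Also,
$$\|\mathsf XP\|_F^2=\sum_{a,b}\|B_b^\top B_aP\|_F^2\le(k-1)h .$$
Since $\mathsf X-P^\perp\mathsf XP^\perp=\mathsf XP+P\mathsf XP^\perp$, it follows that
$$s_j(\mathsf X)\le s_k(\mathsf c(B))+2\sqrt{(k-1)h/j}.$$
Take $k=\lceil\sqrt j\,\rceil$, and use $\ell_j\le2\ell_k$ and $\ell_j^\theta j^{-1/4}\lesssim1$. ∎

### A.2 Moments Away from a Small Subspace

**Lemma A.2.** *Let $X=\sum_ag_aB_a$, with $B_a$ symmetric and $g_a$ independent standard Gaussians. Put $\sigma_k^2=s_k(\mathsf c(B))$ and $w_k^2=s_k(\mathsf X(B))$. For each $k\ge1$ there is a subspace $\mathcal U_k$, of dimension less than $k^4$ and containing $k-1$ leading eigenvectors of $\mathsf c(B)$, with the following property. For every orthogonal projection $Q$ with range in $\mathcal U_k^\perp$ and every integer $p\ge1$,*
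$$\mathbb E\|QXQ\|^{2p}\le\operatorname{rank}(Q)\,(2t_p)^{2p},\qquad t_p^2=2\sigma_k^2+p\big(w_k^2+\sigma_k^2/k\big).$$

If $k$ exceeds the dimension, we take $\mathcal U_k$ to be the whole space.

*Proof.* Let $\mathcal P_p$ be the space of vector-valued polynomials in $g$ of degree at most $p$, with the Gaussian $L^2$ norm. The adjoint of $\partial_a$ is $\partial_a^*=g_a-\partial_a$, and $\partial_a\partial_b^*=\delta_{ab}+\partial_b^*\partial_a$. For any family $F$, the operator $L_F=\sum_aF_a\partial_a^*$ therefore satisfies
$$\|L_F\psi\|_{L^2}^2=\mathbb E\langle\psi,\mathsf c(F)\psi\rangle+\mathbb E\langle\nabla\psi,\mathsf X(F)\nabla\psi\rangle,\qquad\nabla\psi=(\partial_a\psi)_a.\tag{A.4}$$
The Hermite expansion gives $\|\nabla\psi\|_{L^2}^2\le p\|\psi\|_{L^2}^2$ on $\mathcal P_p$.

*The subspace.* Let $\mathcal H$ be the orthogonal complement of the $k-1$ leading eigenvectors of $\mathsf c(B)$. Compress $\mathsf X(B)$ to block vectors with all blocks in $\mathcal H$. By (A.3), the compression has norm at most $\sigma_k^2$. By interlacing, at most $k-1$ of its eigenvalues exceed $w_k^2$. It is thus bounded above by
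$$w_k^2I+\sigma_k^2\sum_s\omega^s(\omega^s)^\top\tag{A.5}$$
for at most $k-1$ orthonormal block vectors $\omega^s=(\omega^s_a)_a$.

The matrix $R=\sum_{s,a}\omega_a^s(\omega_a^s)^\top$ has trace at most $k-1$. Let $\mathcal U_k$ be spanned by $\mathcal H^\perp$ and the eigenvectors of $R$ with eigenvalue above $k^{-3}$. Its dimension is at most $(k-1)(1+k^3)<k^4$.

*The low-rank term.* Let $\Omega_a$ be the matrix with columns $Q\omega_a^s$. Then $\mathsf c(\Omega)\preceq I$, and
$$\|\mathsf X(\Omega)\|\le\|\mathsf X(\Omega)\|_F=\|\mathsf r(\Omega)\|_F=\|QRQ\|_F\le1/k .$$
By (A.4), the restriction of $L_\Omega$ to $\mathcal P_p$ has norm at most $\sqrt{1+p/k}$.

Let $\psi\in\mathcal P_p$ take values in the range of $Q$. Then $\chi=L_\Omega^*\psi=(\langle\omega^s,\nabla\psi\rangle)_s$ lies in $\mathcal P_p$. From $\|\chi\|_{L^2}^2=\mathbb E\langle\psi,L_\Omega\chi\rangle$ we get $\|\chi\|_{L^2}^2\le(1+p/k)\|\psi\|_{L^2}^2$. Combining this with (A.4) and (A.5) gives
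$$\|L_B\psi\|_{L^2}\le t_p\|\psi\|_{L^2}.$$

*The moments.* Multiplication by $X$ is the operator $L_B+L_B^*$. Hence, for $\psi,\psi'\in\mathcal P_p$ with values in the range of $Q$,
$$|\mathbb E\langle\psi',X\psi\rangle|\le2t_p\|\psi'\|_{L^2}\|\psi\|_{L^2}.$$
For $\psi\in\mathcal P_{p-1}$, the choice $\psi'=QX\psi$ gives $\|QX\psi\|_{L^2}\le2t_p\|\psi\|_{L^2}$. Iterating from a constant unit vector $e$ in the range of $Q$ yields $\mathbb E|(QXQ)^pe|^2\le(2t_p)^{2p}$. Sum over an orthonormal basis of that range. ∎

### A.3 Removing the Dimension

**Theorem A.3 (Gaussian Matrices — Max-Log Bound).** *Let $G=\sum_ag_aB_a$ be any centered Gaussian matrix. For $0\le\theta\le1/2$,*
$$\mathbb E[G]_\theta^2\lesssim[\mathsf c(B)]_{2\theta}+[\mathsf r(B)]_{2\theta}+[\mathsf X(B)]_{2\theta+1}+[\mathsf X(B^\top)]_{2\theta+1}.$$

*Proof.* Replace $B_a$ by the symmetric matrix with off-diagonal blocks $B_a$ and $B_a^\top$. This replaces $\mathsf c(B)$ by $\mathsf r(B)\oplus\mathsf c(B)$ and, up to a permutation, $\mathsf X(B)$ by $\mathsf X(B^\top)\oplus\mathsf X(B)$. By (A.1) and homogeneity, it suffices to prove $\mathbb E[X]_\theta^2\lesssim1$ for symmetric $X$ with
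$$\sigma_k^2\le\ell_k^{-2\theta},\qquad w_k^2\le\ell_k^{-2\theta-1}.$$
In Lemma A.2 we then have $t_p^2\le2\ell_k^{-2\theta}(1+p/\ell_k)$.

*Step 1: a chain of subspaces.* Let $k_0=1$, and let $k_i=2^{5^i}$ for $i\ge1$. We construct subspaces $\mathcal V_0\subset\mathcal V_1\subset\cdots$, with projections $P_i$ and increments $Q_i=P_i-P_{i-1}$. Start from $\mathcal V_0=\{0\}$ and $\mathcal V_1=\mathcal U_{k_1}$. For $i\ge1$, put $H_i=\mathbb E[XQ_iX]$. Let $\mathcal V_{i+1}$ be spanned by $\mathcal V_i$, $\mathcal U_{k_{i+1}}$, and the eigenvectors of $H_i$ with eigenvalue above $k_{i+1}^{-3}$.

By induction, $\dim\mathcal V_i\le k_{i+1}$. Indeed, this bound and $\sigma_1^2\le2$ give $\operatorname{tr}H_i\le2k_{i+1}$, whence
$$\dim\mathcal V_{i+1}\le k_{i+1}+3k_{i+1}^4\le k_{i+2}.$$
The chain exhausts the space, and by construction
$$\|P_{i+1}^\perp H_iP_{i+1}^\perp\|_F\le\sqrt2/k_{i+1}.\tag{A.6}$$

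For $q\ge0$, decompose $X_q:=P_q^\perp XP_q^\perp=J_q+Y_q+Y_q^\top$, where
$$J_q=\sum_{i,j>q,\ |i-j|\le1}Q_iXQ_j,\qquad Y_q=\sum_{i>q}Q_iXP_{i+1}^\perp .$$

*Step 2: the tridiagonal part.* Put $\zeta_i=5^{i\theta}\|(Q_i+Q_{i+1})X(Q_i+Q_{i+1})\|$. The projection $Q_i+Q_{i+1}$ has rank at most $k_{i+2}$, and its range is orthogonal to $\mathcal U_{k_{i-1}}$. Lemma A.2 with $k=k_{i-1}$ and $p=5^i$ gives $\mathbb E(\zeta_i/c)^{2\cdot5^i}\le4^{-5^i}$ for a universal constant $c$. Since $x^2\le1+x^{2p}$, we obtain $\mathbb E\max_i\zeta_i^2\lesssim1$. Bounding the three block diagonals of $J_q$ separately,
$$\mathbb E\max_q5^{2q\theta}\|J_q\|^2\le9\,\mathbb E\max_i\zeta_i^2\lesssim1.\tag{A.7}$$

*Step 3: the remainder.* The $Q_i$ are mutually orthogonal, so (A.6) gives
$$\|\mathbb EY_q^\top Y_q\|_F\le2/k_{q+2}.$$
For a fixed unit vector $x$, the identity $Y_q^\top=X_q-J_q-Y_q$ then yields
$$\|Y_q^\top x\|_{L^2}\le\sigma_{k_q}+(\mathbb E\|J_q\|^2)^{1/2}+\sqrt{2/k_{q+2}}\lesssim5^{-q\theta}.$$
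Thus $\|\mathbb EY_qY_q^\top\|\lesssim5^{-2q\theta}$.

Write the rows of $Y_q$ as vectors $E_ig$. The variance of $\langle E_ig,E_jg\rangle$ is at most $2\operatorname{tr}(E_iE_i^\top E_jE_j^\top)$. Summing over $i$ and $j$,
$$\mathbb E\|Y_qY_q^\top-\mathbb EY_qY_q^\top\|_F^2\le2\|\mathbb EY_q^\top Y_q\|_F^2\le8/k_{q+2}^2 .$$
Consequently,
$$\mathbb E\max_q5^{2q\theta}\|Y_q\|^2\lesssim1+\sum_q5^q/k_{q+2}\lesssim1.\tag{A.8}$$

*Step 4: singular values.* The matrix $X-X_q$ has rank at most $2\dim\mathcal V_q$. Given $j$, let $q$ be the largest index with $2k_{q+1}<j$, or $q=0$ if there is none. Then $s_j(X)\le\|X_q\|$ and $\ell_j\lesssim5^q$. The result follows from (A.7) and (A.8). ∎

## B Proofs: Upper Bounds

### B.1 Concatenated Gaussian Matrices

**Lemma B.1.** *Suppose that $B_a^\top B_b=B_b^\top B_a$ for all $a,b$. Let $Z=[G_1,\dots,G_N]$, where the $G_n$ are independent copies of $\sum_bg_bB_b$. Write $\mathsf c=\mathsf c(B)$ and $\mathsf r=\mathsf r(B)$. For $0\le\theta\le1/2$,*
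$$\mathbb E[Z]_\theta^2\lesssim[\mathsf c]_{2\theta}+\ell_N^{2\theta}\|\mathsf c\|+N[\mathsf r]_{2\theta}+[\mathsf r]_{2\theta+1}.$$

*Proof.* The coefficients of $Z$ are $F_{bn}=e_n^\top\otimes B_b$. Up to permutations,
$$\mathsf c(F)=\mathsf c\otimes I_N,\quad\mathsf r(F)=N\mathsf r,\quad\mathsf X(F)=\mathsf X(B)\otimes\mathsf S,\quad\mathsf X(F^\top)=\mathsf X(B^\top)\otimes I_N,$$
where $\mathsf S$ is the orthogonal map exchanging the factors of $\mathbb R^N\otimes\mathbb R^N$.

By hypothesis, $\mathsf X(B)=[B_a^\top B_b]_{a,b}$, which has the same nonzero eigenvalues as $\mathsf r$. By Lemma A.1, $\|\mathsf X(B^\top)\|\le\|\mathsf r\|$ and $[\mathsf X(B^\top)]_{2\theta+1}\lesssim[\mathsf r]_{2\theta+1}+\|\mathsf c\|$. Apply Theorem A.3 and (A.1), and use $\ell_{N^2}^2\lesssim N$. ∎

### B.2 Proof of Theorem 3.1

*Step 1: decoupling.* Let $U$ have columns $F(g_n)-\mathbb EF(g_n)$, and let $\Pi$ be the centering projection on $\mathbb R^N$. Then $(N-1)\widehat C_F=U\Pi U^\top$. Let $U'$ have columns $DF(g_n)g_n'$. By (F3),
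$$(N-1)\,\mathbb E\|M\circ(\widehat C_F-C_F)\|\le\pi\,\mathbb E\|M\circ(U\Pi U'^\top)\|.$$

Given the $g_n$, the columns of $U'$ are independent Gaussians with covariances at most $C$. Adding conditionally independent Gaussians and using Jensen's inequality, we may replace them by independent $\mathcal N(0,C)$ vectors $Y_n$ that are independent of $U$. Now condition on the $Y_n$, apply (F3) to $U$, and make the same replacement. Rotation invariance and Jensen's inequality remove $\Pi$. We obtain
$$N\,\mathbb E\|M\circ(\widehat C_F-C_F)\|\lesssim\mathbb E\|S\|,\qquad S=\sum_{n=1}^NM\circ(X_nY_n^\top),\tag{B.1}$$
where all $X_n,Y_n$ are independent $\mathcal N(0,C)$ vectors.

*Step 2: conditioning on the $Y_n$.* Put $D_a=\operatorname{diag}(C^{1/2}e_a)$ and $E_n=\operatorname{diag}(Y_n)=\sum_bh_{bn}D_b$, with $h_{bn}$ independent standard Gaussians. These matrices commute, and
$$\sum_aD_aPD_a=C\circ P\quad\text{for every }P.$$
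Conditionally on the $Y_n$, the matrix $S$ is Gaussian with coefficients $F_{an}=D_aME_n$.

Define the block rows $R_n=[F_{1n},\dots,F_{dn}]$ and $R'_a=[F_{a1}^\top,\dots,F_{aN}^\top]$. Let $W$ be the matrix obtained by stacking $R_1,\dots,R_N$. Commutativity gives
$$F_{a'n'}^\top F_{an}=F_{an'}^\top F_{a'n},\qquad F_{a'n'}F_{an}^\top=F_{a'n}F_{an'}^\top .$$
These identities say that, up to permutations, $\mathsf X(F)=\mathsf X(R)$ and $\mathsf X(F^\top)=\mathsf X(R')$. Moreover,
$$\mathsf c(R)=W^\top W,\quad\mathsf r(R)=\mathsf r(F),\qquad\mathsf c(R')=WW^\top,\quad\mathsf r(R')=\mathsf c(F).$$
Apply Theorem A.3 conditionally with $\theta=0$, and then Lemma A.1 to $R$ and $R'$. Since $[W^\top W]_1=[W]_{1/2}^2$, we get
$$\mathbb E\|S\|^2\lesssim\mathbb E\|\mathsf c(F)\|+\mathbb E\|\mathsf r(F)\|+\mathbb E[W]_{1/2}^2.\tag{B.2}$$

*Step 3: the three terms.* First apply Lemma B.1 with $B_b=D_bM\Delta^{1/2}$ and $\theta=0$. Here $ZZ^\top=\mathsf c(F)$, $\|\mathsf c(B)\|=\tau^2$ and $\mathsf r(B)=V$. Thus
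$$\mathbb E\|\mathsf c(F)\|\lesssim\tau^2+N\|V\|+[V]_1 .$$

Next let $K=[D_bMD_a]_{a,b}$. If the blocks of $x$ are the rows of a matrix $P$, then the blocks of $Kx$ are the columns of $\mathcal T(P)$. Hence $K$ and $\mathcal T$ have the same singular values.

Let $B_b$ now be the $b$-th block column of $K$. The product $B_b^\top B_{b'}=\sum_aD_aMD_bD_{b'}MD_a$ is symmetric in $b,b'$, so Lemma B.1 applies. In this case $G_n=R_n^\top$, $Z=W^\top$, $\mathsf c(B)=V$ and $\mathsf r(B)=KK^\top$. With $\theta=1/2$ we obtain
$$\mathbb E[W]_{1/2}^2\lesssim[V]_1+\ell_N\|V\|+N[\mathcal T]_{1/2}^2+[\mathcal T]_1^2 .$$
Using the same lemma with one copy and $\theta=0$,
$$\mathbb E\|\mathsf r(F)\|\le\sum_n\mathbb E\|R_n\|^2\lesssim N\big(\|V\|+[\mathcal T]_{1/2}^2\big).$$
Substituting the three bounds into (B.2) and (B.1) proves the expectation bound.

*Step 4: tails.* Apply the expectation bound to $q=\lceil e^t\rceil$ independent copies of the problem, arranged block diagonally. This leaves $\tau$ unchanged and repeats each nonzero singular value of $V$ and $\mathcal T$ exactly $q$ times. By (A.1), the largest of the $q$ errors has expectation $a\lesssim\mathcal F_N(M,C;t)$. If one error exceeds $2a$ with probability $p$, Markov's inequality gives $(1-p)^q\ge1/2$. Hence $p\le1/q\le e^{-t}$. ∎

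### B.3 Upper Bounds in Theorem 2.2

Apply Theorem 3.1 with $F(g)=m+C^{1/2}g$. Since $M\succeq0$, we have $K=\mathsf X(B)$ for $B_a=M^{1/2}D_a$. This family satisfies
$$\mathsf c(B)=M\circ C,\qquad\mathsf r(B)=M^{1/2}\Delta M^{1/2},\qquad\sum_aB_a^\top\mathsf r(B)B_a=V.$$
Lemma A.1 gives $\|\mathcal T\|\le\|M\circ C\|$ and $[\mathcal T]_\theta\lesssim[M\circ C]_\theta+\|V\|^{1/2}$.

Because $\|\mathsf r(B)\|=\tau$, we also have $V\preceq\tau\,(M\circ C)$. It follows that
$$[V]_1^{1/2}\le\tau+[M\circ C]_1,\qquad\sqrt{t\|V\|}\le\tau+t\|M\circ C\|.$$
These estimates prove both bounds involving $\mathcal E_N$. The bound in terms of $r_M(C)$ follows from $\|V\|\le\tau\|M\circ C\|$ and $[P]_{1/2}^2\le\|P\|[P]_1$. ∎

### B.4 Proof of Corollary 3.3

The map $F(g)=(u,\mathcal G(u))$, with $u=m+C^{1/2}g$, satisfies $DF\,DF^\top\preceq2(C\oplus\Lambda)$. Theorem 3.1 with $\overline M$ therefore controls both sampling errors. For $Q,Q'\succeq0$, the resolvent identity gives
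$$\|P'(Q'+\Gamma)^{-1}-P(Q+\Gamma)^{-1}\|\le\|\Gamma^{-1}\|\|P'-P\|+\|\Gamma^{-1}\|^2\|P\|\|Q'-Q\|.$$
Apply this with $P=C^{up}$ and $Q=C^{pp}$, and with $P',Q'$ their localized estimates. ∎

## C Proofs: Lower Bounds and Optimality

Write $E=M\circ(\widehat C-C)$ and $n=N-1$. In distribution, $\widehat C=n^{-1}\sum_{l\le n}X_lX_l^\top$ with independent $X_l\sim\mathcal N(0,C)$.

### C.1 Lower Bounds in Theorem 2.2

**Lemma C.1.** *Let $\xi_1,\dots,\xi_k$ be linear functionals of $X\sim\mathcal N(0,C)$ with unit variance. Suppose their correlation matrix $R$ satisfies $\|R\|\le\rho$. Put $z_\alpha=\mathbb E[\xi_\alpha(X)X]$. Then*
$$\mathbb E\|E\|\gtrsim\rho^{-1/2}\Big(\sqrt{\frac{\ell_k}N}+\frac{\ell_k}N\Big)\min_\alpha\|M\circ(z_\alpha z_\alpha^\top)\|.$$

*Proof.* Let $\varepsilon=\sqrt{\ell_k/n}\vee(\ell_k/n)$, and define
$$L_\alpha=\prod_{l\le n}e^{-\varepsilon/2}\cosh\big(\sqrt\varepsilon\,\xi_\alpha(X_l)\big).$$
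This is the density of the law under which each $X_l$ is shifted by $\pm\sqrt\varepsilon\,z_\alpha$, with independent fair signs. Hence $\mathbb E[L_\alpha E]=\varepsilon\,M\circ(z_\alpha z_\alpha^\top)$.

A Gaussian integral gives $\mathbb EL_\alpha L_\beta=\cosh^n(\varepsilon R_{\alpha\beta})$. This is a power series in $R_{\alpha\beta}^2$ with nonnegative coefficients and constant term one. Also, $\cosh^n\varepsilon\le e^{n(\varepsilon\wedge\varepsilon^2)}=k+1$. Therefore $\mathbb EL_\alpha L_\beta\le1+(k+1)R_{\alpha\beta}^2$.

Since $\|R\|_F^2\le\rho k$, the average $\overline L$ of the $L_\alpha$ satisfies $\mathbb E\overline L^2\le3\rho$. Thus
$$\varepsilon\min_\alpha\|M\circ(z_\alpha z_\alpha^\top)\|\le\mathbb E\big[\overline L\,\|E\|\big]\le\sqrt{3\rho}\,(\mathbb E\|E\|^2)^{1/2},$$
and (F2) completes the proof. ∎

*Proof of the lower bound in (a).* Wick's formula gives $\mathbb EE^2=n^{-1}\big(V+(M\circ C)^2\big)$. By (F2),
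$$\mathbb E\|E\|\gtrsim\big(\|V\|^{1/2}+\|M\circ C\|\big)/\sqrt N.\tag{C.1}$$
For any vector $z$,
$$\|M\circ(zz^\top)\|=\|M^{1/2}\operatorname{diag}(z)^2M^{1/2}\|\ge\max_j\sum_iM_{ij}^2z_i^2,\tag{C.2}$$
where we tested on the unit vectors $M^{1/2}e_j$. The equality in (C.2) and Jensen's inequality give $\mathbb E\|M\circ(X_1X_1^\top)\|\ge\tau$. Conditioning on $X_1$ then yields $n\,\mathbb E\|E\|\ge\tau-\|M\circ C\|$. Combine this with (C.1). ∎

*Proof of (b).* Order the cells so that $v_1\ge v_2\ge\cdots$, and extend the sequence by zeros. For $v_\alpha>0$, let $f_\alpha$ be a leading unit eigenvector of $C_{\alpha\alpha}$, and let $\xi_\alpha(X)=\langle f_\alpha,X\rangle/\sqrt{v_\alpha}$. By Definition 2.1, their correlation matrix has norm at most $\rho$.

On $I_\alpha$ we have $z_\alpha=\sqrt{v_\alpha}f_\alpha$, so (C.2) gives $\|M\circ(z_\alpha z_\alpha^\top)\|\ge v_\alpha/4$. Lemma C.1 yields
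$$\mathbb E\|E\|\gtrsim\rho^{-1/2}\max_kv_k\big(\sqrt{\ell_k/N}+\ell_k/N\big).$$
In view of (a), it remains to prove that
$$[M\circ C]_\theta\lesssim\rho\max_k\ell_k^\theta v_k+\|V\|^{1/2},\qquad\theta\in\{1/2,1\}.\tag{C.3}$$

Let $T_j=\operatorname{diag}(Me_j)$, so that $V=\sum_jC_{jj}T_jCT_j$. For a cell with $v_\alpha>0$, let $\overline T$ be the average of the $T_j$ over $j\in I_\alpha$, with weights proportional to $C_{jj}$. Convexity of $x\mapsto\langle x,Cx\rangle$ gives $V\succeq(\operatorname{tr}C_{\alpha\alpha})\,\overline TC\overline T$. The diagonal entries of $\overline T$ on $I_\alpha$ are at least $1/2$. Therefore
$$\|C_{\alpha\alpha}\|_F^2\le v_\alpha\operatorname{tr}C_{\alpha\alpha}\le4\|V\|.$$

Let $P$ be the coordinate projection onto the first $k-1$ cells. Since $|M_{ij}|\le1$,
$$\|P(M\circ C)P\|_F\le\|C^{1/2}PC^{1/2}\|_F\le\sum_{\alpha<k}\|C_{\alpha\alpha}\|_F\le2(k-1)\|V\|^{1/2}.$$
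By (F1) and Definition 2.1, $\|P^\perp(M\circ C)P^\perp\|\le\rho v_k$. A positive semidefinite matrix is at most twice the sum of its compressions to $P$ and $P^\perp$. Hence
$$s_j(M\circ C)\le2\rho v_k+4(k-1)\sqrt{\|V\|/j}.$$
Taking $k=\lceil j^{1/4}\rceil$ proves (C.3). ∎

### C.2 Proof of Theorem 2.4

Let $H=A^\top\Gamma^{-1}A$. For $P\succeq0$ we have $\mathscr C(P)=(I+PH)^{-1}P=P(I+HP)^{-1}$, and therefore
$$\mathscr C(P)-\mathscr C(C)=(I+PH)^{-1}(P-C)(I+HC)^{-1}.$$
Both $I+PH$ and its inverse $I-\mathscr C(P)H$ have norm at most $1+\|P\|\|H\|$. With $x=\|P-C\|/\|C\|$, it follows that
$$\frac{x}{(1+\gamma)^2(1+x)}\le\frac{\|\mathscr C(P)-\mathscr C(C)\|}{\|C\|}\le(1+\gamma)^2x(1+x).$$

Take $P=M\circ\widehat C$. Jensen's inequality, (F2) and the Paley–Zygmund inequality give $\mathbb E(1\wedge x)\asymp1\wedge\mathbb Ex$. Thus
$$\mathrm{Err}_N(M)\asymp_\gamma1\wedge\delta(M),\qquad\delta(M):=\frac{\mathbb E\|M\circ\widehat C-C\|}{\|C\|}\asymp\frac{\|M\circ C-C\|+\mathbb E\|E\|}{\|C\|}.\tag{C.4}$$
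The last comparison follows from Jensen's inequality and the triangle inequality.

Theorem 2.2 and $\|M\circ C\|\le\|C\|$ now give every claim except the final inequality. For that one, note that $\mathcal E_N\ge\|M\circ C\|\,r_M(C)/N$. Also, $M\succeq Me_je_j^\top M$, so $M\circ C\succeq T_jCT_j$ by (F1). Choosing $j\in I_1$ gives $\|M\circ C\|\ge v_1/4\ge\|C\|/(4\rho)$. ∎

### C.3 Proof of Theorem 2.5

The eigenvalues of $C$ are
$$\widehat c(\omega)=\sum_{x\in\mathbb Z^D}\phi(|x|)\cos(\omega\cdot x),\qquad\omega\in\tfrac{2\pi}L\mathbb Z^D\cap(-\pi,\pi]^D .$$
In particular, $\|C\|=\widehat c(0)$. By stationarity, $\Delta=(\operatorname{tr}C/d)I$. The next lemma is a lattice version of a known estimate for unimodal Lévy exponents [7].

**Lemma C.2.** *For $\omega\neq0$, it holds that $1-\widehat c(\omega)/\|C\|\asymp\beta(1/|\omega|)$.*

*Proof.* The upper bound follows from $1-\cos t\le2(1\wedge t^2)$.

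For the lower bound, decompose $\phi$ into indicators of its superlevel sets, which are lattice balls. It suffices to show, for $R\ge1$, that
$$\sum_{|x|\le R}(1-\cos(\omega\cdot x))\gtrsim R^D(1\wedge R^2|\omega|^2).$$
Assume that $|\omega_1|\ge|\omega|/\sqrt3$, and put $p=1\vee\lfloor R/2\rfloor$. The ball contains the box defined by $|x_1|\le p$ and $|x_i|\le\lfloor R/2\rfloor$ for $i\ge2$, which has order $R^D$ points.

The average of $\cos(\omega\cdot x)$ over this box is a product of normalized Dirichlet kernels. It is at most $|h|$, where
$$h=\frac1{2p+1}\sum_{|j|\le p}\cos(j\omega_1)=\frac{\sin((2p+1)\omega_1/2)}{(2p+1)\sin(\omega_1/2)}.$$
If $(2p+1)|\omega_1|\le2\pi$, then $h\ge0$ and $1-h\gtrsim p^2\omega_1^2$. Otherwise $|h|\le1/2$. ∎

*Upper bound.* The matrix $M_b$ is a correlation matrix. The matrix $C-M_b\circ C$ has nonnegative entries, and its row sums are at most
$$\sum_{x\in\mathbb Z^D}\phi(|x|)\big(1-\kappa(|x|/b)\big)\lesssim\|C\|\beta(b).$$
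Moreover, $\tau=(\operatorname{tr}C/d)\|M_b\|\lesssim\|C\|\,r(b)$ and $\|V\|\le\tau\|C\|$.

Since $\operatorname{tr}(M_b\circ C)=\operatorname{tr}C$, (A.2) gives $[M_b\circ C]_\theta\lesssim\|C\|\log^\theta(1+r_2(C))$. Theorem 2.2(a) and (C.4) now show that
$$\mathrm{Err}_N(M_b)\lesssim_\gamma1\wedge\big(\beta(b)+\sqrt{r(b)/N}\big).\tag{C.5}$$

*Lower bound.* Let $M$ be any correlation matrix and let $\delta=\delta(M)$. By (C.4), we may assume that $\delta$ is below a small universal constant. We must find $b\in\mathcal B$ with $\beta(b)+\sqrt{r(b)/N}\lesssim\delta$.

*Step 1: reduction to stationary matrices.* The function $\delta(\cdot)$ is convex and invariant under translations of the grid. Averaging $M$ over translations gives a correlation matrix and does not increase $\delta$. We may therefore assume that
$$M_{xy}=\sum_\omega\nu_\omega\cos(\omega\cdot(x-y)),$$
where $\nu$ is a probability vector and $d\,\nu_\omega$ are the eigenvalues of $M$.

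Let $a$ be the smallest number with $\nu(|\omega|\le a)\ge1/2$. Then also $\nu(|\omega|\ge a)\ge1/2$. Set $b=\infty$ if $a=0$, and $b=1\vee a^{-1}$ otherwise. In the second case $2\pi/L\le a\le\pi\sqrt3$, so $b\in\mathcal B$ and $b\asymp1/a$.

*Step 2: bias.* Test $C-M\circ C$ on the constant vector. Lemma C.2 and the monotonicity of $\beta$ give
$$\delta\ge\sum_\omega\nu_\omega\Big(1-\frac{\widehat c(\omega)}{\|C\|}\Big)\gtrsim\beta(1/a)\ge\beta(b).\tag{C.6}$$
Since $\delta$ is small, Lemma C.2 also gives $\widehat c(\omega)\ge\|C\|/2$ whenever $|\omega|\le a$.

*Step 3: local sampling error.* The number $q$ of frequencies with $|\omega|\le a$ satisfies $q\lesssim(1\vee L/b)^D$. Test $V$ on the constant vector and apply Cauchy–Schwarz to these frequencies:
$$\|V\|\ge\operatorname{tr}C\sum_\omega\widehat c(\omega)\nu_\omega^2\ge\frac{\operatorname{tr}C\,\|C\|}{8q}.$$
By (C.1) and (C.4),
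$$N\delta^2\gtrsim r_2(C)(1\wedge b/L)^D.\tag{C.7}$$
This finishes the proof if $b=\infty$. For finite $b$ we have
$$\log(1+r_2(C))\le r_2(C)(b/L)^D+D\log(L/b).$$
It therefore remains to prove that $N\delta^2\gtrsim\log(L/b)$.

*Step 4: the number of regions.* Put $p=\lceil b/2\rceil\le b$. The grid contains $k=\lfloor L/p\rfloor^D$ disjoint cubes of side $p$, and $\ell_k\gtrsim\log(L/b)$. Let $f_1,\dots,f_k$ be their normalized indicator vectors. The number $v=\langle f_\alpha,Cf_\alpha\rangle$ does not depend on $\alpha$, and
$$v\ge\sum_{x\in\mathbb Z^D}\phi(|x|)\prod_{i=1}^D\Big(1-\frac{|x_i|}p\Big)_+\ge\|C\|-4\sum_{x\in\mathbb Z^D}\phi(|x|)\Big(1\wedge\frac{|x|}b\Big)\ge\|C\|\big(1-4\sqrt{\beta(b)}\big).$$
By (C.6), $v\ge\|C\|/2$. The functionals $\xi_\alpha(X)=\langle f_\alpha,X\rangle/\sqrt v$ thus have a correlation matrix of norm at most $2$.

The corresponding vectors $z_\alpha=Cf_\alpha/\sqrt v$ are entrywise nonnegative. Hence $w=z_\alpha\circ f_\alpha$ is nonnegative, is supported on one cube, and has sum $\sqrt v$. For $x,y$ in this cube and $|\omega|\le a$, we have $|\omega\cdot(x-y)|\le a\sqrt3(p-1)\le1$. Every frequency contributes a nonnegative term to $\langle w,Mw\rangle$, so
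$$\|M\circ(z_\alpha z_\alpha^\top)\|\ge\langle w,Mw\rangle=\sum_\omega\nu_\omega\sum_{x,y}w_xw_y\cos(\omega\cdot(x-y))\ge\frac{\cos1}2\,v\gtrsim\|C\|.$$
Lemma C.1 gives $N\delta^2\gtrsim\ell_k$, as required. Together with (C.5)–(C.7), this proves the theorem. ∎

### C.4 Proof of Corollary 2.6

Compare sums with integrals for upper bounds, and restrict to $|x|\le\lambda$ for lower bounds. With constants depending on $\Phi$, this gives
$$\|C\|\asymp\lambda^D,\qquad r_2(C)\asymp(L/\lambda)^D,\qquad\beta(b)\asymp1\wedge(\lambda/b)^2.$$
For finite $b$, the part of the objective in Theorem 2.5 that depends on $b$ is comparable to
$$\big(1\wedge(\lambda/b)^2\big)+\sqrt{(b/\lambda)^D/N}.$$
This has order at least $N^{-2/(4+D)}$, and that order is attained at $b=\lambda N^{1/(4+D)}$. For $b=\infty$ the objective has order $\sqrt{(L/\lambda)^D/N}$. Up to constants, the second value is the smaller one exactly when $\lambda N^{1/(4+D)}\gtrsim L$. ∎
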